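\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gf}{\mathbb{F}}
\newcommand{\Nin}{N^{\rm in}}
\newcommand{\Nout}{N^{\rm out}}
\newcommand{\bin}{\partial^{\rm in}}
\newcommand{\bout}{\partial^{\rm out}}
\newcommand{\Tall}{T^{\rm all}}

\title{Optimal latency allcast on random broadcast networks of any density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ nodes holds a packet that all the others want. In every round, each node broadcasts one packet-sized payload, with a data-independent header, to its out-neighbours in an unknown, static, directed random graph $G(n,p)$. At least $\lceil (n-1)/\delta\rceil$ rounds are needed, where $\delta$ is the minimum in-degree. For constant $p$, Graham, Ganesh and Piechocki came within two rounds of this bound using headers of $O(\log^2 n)$ bits. We give a distributed algorithm, with headers of the same order, that works for every $p=p(n)$: with high probability, it meets the bound exactly whenever allcast is possible at all. It requires nodes labelled $1,\ldots,n$, packets of at least $4\log_2 n$ bits and a shared random codebook. The codebook can be dropped if $np$ exceeds a large constant times $\log n$. For constant $p$, we also show that their binary algorithm is itself exactly optimal, with half the coding density that they require.
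\end{abstract}

\section{Introduction}

Vehicles sharing their positions, or routers sharing their link states, face the \emph{allcast} problem: every node has a packet that must reach every other node. On a broadcast medium there is an obvious obstacle to doing this quickly. A node that hears only $\delta$ others needs $T^*=\lceil (n-1)/\delta\rceil$ rounds to collect $n-1$ packets. To finish in exactly this time, almost everything that node hears must be new to it, from the first round to the last. Its neighbours must arrange this without knowing the topology, while serving all their other listeners with the same broadcasts.

Graham, Ganesh and Piechocki~\cite{ggp} studied the problem on the directed Erd\H{o}s--R\'enyi graph $G(n,p)$ with $p$ constant. Their main theorem states that a sparse binary random linear network code, RLNC($\beta$), finishes within $\lceil 1/p\rceil+2$ rounds with high probability, provided that its density parameter $\beta$ exceeds 8. Its headers have $O(\log^2 n)$ bits. It carries information over two hops only, and so cannot work when $p=o(\sqrt{\log n/n})$. They left the analysis of networks of larger diameter open.

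Our main result, Theorem~\ref{thm:main}, removes both the additive loss and the restriction on $p$. For every $p=p(n)$, with high probability, either the graph is not strongly connected, so that allcast is impossible, or our algorithm finishes in exactly $T^*$ rounds. Headers still have $O(\log^2 n)$ bits, and nodes know neither the graph nor $p$. We do assume that nodes know $n$ and carry the labels $1,\ldots,n$, and that packets have at least $4\log_2 n$ bits. When $np=O(\log n)$ we also use a shared random codebook.

Two further results accompany this one. Theorem~\ref{thm:binary} needs none of the extra assumptions. It shows that, for constant $p\in(0,1)$, RLNC($\beta$) takes exactly $T^*=\lfloor 1/p\rfloor+1$ rounds with high probability if $\beta\ge4$, and that no smaller $\beta$ works for all such $p$. Theorem~\ref{thm:general} allows long headers, and bounds the allcast time of arbitrary strongly connected networks, static or not, in terms of their vertex connectivity.

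After reviewing related work, we set out the model in Section~\ref{sec:model} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:binary} treats RLNC($\beta$), Section~\ref{sec:main} the new algorithm, and Section~\ref{sec:general} time-varying networks. Section~\ref{sec:concl} lists what remains open.

\subsection{Related Work}

The closest work is~\cite{ggp}, which sharpened the constant factor guarantee that follows from Firooz and Roy~\cite{firooz}. We know of no later improvement for this model.

Random linear coding over a large field attains the min-cut bound for multicast~\cite{ho}. Haeupler, Kim and M\'edard~\cite{hkm} used a time-expanded graph to show that it is optimal for any given transmission schedule, and Courtade and Wesel~\cite{cw} described the feasible broadcast schedules by cuts indexed by nested sets. These results reduce the optimal time to a minimum over exponentially many cuts, which still has to be evaluated. Moreover, the codes need either a known topology or a header with $n$ coefficients, a cost emphasised in~\cite{hk}. Sundaram and Hadjicostis~\cite{sh09,sh10} studied time-invariant linear iterations, and bounded their completion time by the size of the largest tree in a suitable spanning forest. The second variant of our algorithm runs such an iteration on a sparse subgraph.

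When a node may send different packets along different edges, Paramonov and Wattenhofer~\cite{pw} give a distributed algorithm for random graphs that is optimal up to polylogarithmic factors. For that model, Emdin, Guerraoui and Paramonov~\cite{egp} characterise the optimal centralised broadcast time by time-expanded cuts.

We borrow several tools. Section~\ref{sec:binary} counts kernel vectors as in~\cite{bkw,ggp}. Section~\ref{sec:main} finds spanning subgraphs with the spread lemma~\cite{alwz,fknp,rao,bell}, as was done for trees in~\cite{fknp}. Near the connectivity threshold it adapts the classical argument that the connectivity of a random graph equals its minimum degree~\cite{bt}. Our headers are coded in small groups, as in~\cite{cwj,mhl}, and we analyse them by Haeupler's projection method~\cite{haeupler}. What we add is the exact evaluation of the optimal time at all densities, and a way of attaining it with short headers.

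\section{System Model}\label{sec:model}

The nodes form a set $V$ of size $n$, and node $v$ starts with an $\ell$-bit packet $x_v$. In each round, every node makes one broadcast, which is received by its out-neighbours in a directed graph $G=(V,E)$ and erased elsewhere. There are no collisions. A broadcast consists of an $\ell$-bit \emph{payload} and a \emph{header}. The header may hold identifiers and coding coefficients, as in~\cite{ggp}, but may not depend on the contents of the packets. For an algorithm $\mathcal A$, let $\Tall(\mathcal A)$ be the first round after which every node can recover all the packets, whatever their contents. It depends on $G$ and on the random choices of $\mathcal A$.

\medskip\noindent{\bf Assumptions}
\begin{enumerate}
\item[A1.] Each ordered pair of distinct nodes is an edge of $G$ independently with probability $p=p(n)$. Nodes know neither $G$ nor $p$.
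\item[A2.] The same graph is used in all rounds.
\item[A3.] $V=\{1,\ldots,n\}$, each node knows $n$ and its own label, and $\ell\ge4\log_2 n$.
\end{enumerate}
Section~\ref{sec:binary} does not use A3, and Section~\ref{sec:general} drops A1 and A2.

For $X\subseteq V$, let $\Nout(X)$ be the set of nodes that receive an edge from $X$, and put $\bout X=\Nout(X)\setminus X$. Define $\Nin(X)$ and $\bin X$ in the same way with edges reversed. We write $d_v$ for the in-degree of $v$, and set
\[
d=np,\qquad \delta=\min_v d_v,\qquad T^*=\Bigl\lceil\frac{n-1}{\delta}\Bigr\rceil .
\]
Logarithms without a subscript are natural. An event holds \emph{whp} if its probability tends to 1 as $n\to\infty$. In asymptotic arguments, $n$ is tacitly taken to be large.

\section{A lower bound}\label{sec:lower}

The following is the static case of~\cite[Proposition 1]{ggp}.

\begin{prop}\label{prop:lower}
Every algorithm $\mathcal A$, even one that knows $G$, has $\Tall(\mathcal A)\ge T^*$. If $G$ is not strongly connected, then $\Tall(\mathcal A)=\infty$.
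\end{prop}

\begin{proof}
Fix $G$, the random choices, a node $v$ of in-degree $\delta$, and $x_v$. What $v$ receives in $T$ rounds takes at most $2^{\ell T\delta}$ values, and must distinguish $2^{\ell(n-1)}$ inputs. For the second claim, $v$ learns nothing about $x_u$ unless there is a path from $u$ to $v$.
\end{proof}

We use the Chernoff bounds in the following standard form.

\begin{lemma}\label{lem:chernoff}
Let $X$ be binomial and $0<\epsilon\le1$. Then $\prob(X\le(1-\epsilon)\mu)\le e^{-\epsilon^2\mu/2}$ if $0\le\mu\le\E X$, and $\prob(X\ge(1+\epsilon)\mu)\le e^{-\epsilon^2\mu/3}$ if $\mu\ge\E X$.
\end{lemma}

\begin{cor}\label{cor:lower}
If $p\in(0,1)$ is constant, then $T^*=\lfloor1/p\rfloor+1$ whp.
\end{cor}

\begin{proof}
The in-degrees are independent, and each is below $(n-1)p$ with probability tending to $1/2$. Together with Lemma~\ref{lem:chernoff}, this gives $np-n^{2/3}\le\delta<(n-1)p$ whp. Hence $1/p<(n-1)/\delta\le1/p+o(1)$.
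\end{proof}

\section{Binary coding in dense networks}\label{sec:binary}

We begin with a sharper analysis of the algorithm of~\cite{ggp}.

\medskip\noindent{\bf Algorithm RLNC($\beta$)}
\begin{enumerate}
\item In round 1, node $w$ sends $x_w$.
\item In each later round, $w$ selects each of its in-neighbours independently with probability $\pi_w=\beta(\log d_w)/d_w$. It sends the sum over $\gf_2$ of their packets, and identifies these packets in the header.
\end{enumerate}

\begin{theorem}\label{thm:binary}
Assume A1 and A2, let $p\in(0,1)$ and $\beta>0$ be constant, and put
\[
m=\max\Bigl\{\Bigl\lfloor\frac1p\Bigr\rfloor,\ \Bigl\lfloor\frac2{\beta p}\Bigr\rfloor+1\Bigr\}.
\]
Then $\Tall(\mathrm{RLNC}(\beta))\le m+1$ whp. Equality holds whp if $p\le0.7$ and $2/(\beta p)$ is not an integer.
\end{theorem}

Since $1/(2p)<\lfloor1/p\rfloor$, every $\beta\ge4$ gives $\Tall=T^*$ whp. For any $\beta<4$, this fails when $p$ is slightly larger than $1/2$. Every $\beta\ge2$ gives $\Tall\le T^*+1$ whp, which accounts for the good performance at $\beta=2$ in the simulations of~\cite{ggp}.

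\begin{proof}
Let $\mathcal E$ be the event that all in-degrees are within $n^{2/3}$ of $np$. It holds whp, and on it $\pi_w=(1+o(1))\beta\log n/(np)$ uniformly in $w$.

\emph{Upper bound.} We have $mp>1-p$ and $m\beta p>2$. Choose $\epsilon>0$ so small that
\[
\mu=(1-\epsilon)mp,\qquad \nu=(1+\epsilon)(1-p),\qquad b=(1-\epsilon)^2\beta
\]
satisfy $\mu>\nu$ and $b\mu>2$. Fix $v$, and condition on a value $A$ of $\Nin(v)$ whose size is within $n^{2/3}$ of $np$. After round 1, $v$ lacks only the packets of $U=V\setminus(A\cup\{v\})$, and $|U|\le\nu n$. It can decode after round $m+1$ unless some non-zero $z\in\gf_2^V$ supported on $U$ is orthogonal to the coefficient vectors of all $m|A|\ge\mu n$ coded packets that it has received.

Fix such a vector $z$, of weight $k$. For $w\in A$, let $s_w$ count the in-neighbours of $w$ in the support of $z$. These variables are independent and $Bin(k,p)$. Given $G$, each coefficient vector sent by $w$ is orthogonal to $z$ with probability $(1+(1-2\pi_w)^{s_w})/2$, independently of the others. On $\mathcal E$, this can only increase if we replace $\pi_w$ by $\pi=(1-\epsilon)\beta\log n/(np)$. With $y=bk\log n/n$, the binomial theorem gives
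\begin{align*}
\E\Bigl[\Bigl(\frac{1+(1-2\pi)^{s_w}}2\Bigr)^m\Bigr]
&=2^{-m}\sum_{j=0}^m\binom mj\bigl(1-p+p(1-2\pi)^j\bigr)^k\\
&\le2^{-m}\sum_{j=0}^m\binom mj e^{-2jy}=f_k^m,
\qquad f_k=\frac{1+e^{-2y}}2 .
\end{align*}
Here we used $1-(1-2\pi)^j\ge2(1-\epsilon)j\pi$ for $j\le m$. Thus the probability that $\mathcal E$ holds and $v$ cannot decode is at most $\sum_{k\ge1}\binom{|U|}k f_k^{\mu n}$. We split this sum in three.

Choose $\alpha,\eta>0$ with $b\mu(1-b\alpha/2)\ge2+\eta$. For $k\le\alpha n/\log n$ we have $f_k=e^{-y}\cosh y\le e^{-y(1-b\alpha/2)}$, so the $k$th term is at most $n^{-(1+\eta)k}$. For larger $k$ we have $f_k\le f:=(1+e^{-2b\alpha})/2<1$. Choose $\theta\in(0,1)$ with $(e/\theta)^\theta f^\mu<1$. The terms with $\alpha n/\log n<k\le\theta n$ sum to at most $(e/\theta)^{\theta n}f^{\mu n}$, and those with $k>\theta n$ to at most $2^{\nu n}(1/2+o(1))^{\mu n}$. Both quantities are exponentially small. The whole sum is $o(1/n)$, and a union bound over $v$ completes this part.

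\emph{Lower bound.} Let $m'=\lfloor2/(\beta p)\rfloor$. By Corollary~\ref{cor:lower}, it is enough to show that $\Tall>m'+1$ whp. Choose $\lambda$ with $m'\beta<\lambda<2/p$. Let $G'$ keep each edge of $G$ independently with probability $\lambda\log n/(np)$. On $\mathcal E$ this exceeds $m'\pi_w$. We can therefore couple $G'$ with the algorithm so that, on $\mathcal E$, it contains every edge $(u,w)$ for which $w$ selects $u$ by round $m'+1$. Let $Z_u$ consist of $u$ and its out-neighbours in $G'$. It suffices to find $u$ and $v\notin Z_u$ with no edge of $G$ from $Z_u$ to $v$, since then nothing received by $v$ involves $x_u$.

The graph $G'$ has law $G(n,\lambda\log n/n)$. Given $G'$, the remaining pairs are edges of $G$ independently, with a probability $p'\le p$ that tends to $p$. Put $L=-\log(1-p)$ and $k=\lfloor\lambda(1-p)\log n\rfloor$. By Stirling's formula,
\[
\prob(|Z_u|=k+1)=n^{-I+o(1)},\qquad I=\lambda\bigl(p-(1-p)L\bigr).
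\]
The function $(1-p)L-p/2$ is concave, vanishes at 0 and is positive at $0.7$, so $I\le\lambda p/2<1$. Out-degrees are independent, so whp the set $W=\{u:|Z_u|=k+1\}$ has size $n^{1-I+o(1)}$. By union bounds, whp $G'$ also has maximum in-degree $O(\log n)$, and no two nodes have three common out-neighbours in it. The latter gives $|Z_u\cap Z_{u'}|\le4$ for $u\ne u'$. Condition on such a $G'$.

Let $Y_v$ count the $u\in W$ for which $v\notin Z_u$ and $G$ has no edge from $Z_u$ to $v$. The edges of $G'$ rule out $O(\log^2n)$ choices of $u$, and every other choice is counted with probability $(1-p')^{k+1}$. Hence, uniformly in $v$,
\[
\E Y_v=n^{1-\lambda p+o(1)},\qquad \E Y_v^2\le\E Y_v+(1-p)^{-4}(\E Y_v)^2 .
\]
As $\lambda p<2$, the inequality $\prob(Y_v>0)\ge(\E Y_v)^2/\E Y_v^2$ gives $n\min_v\prob(Y_v>0)\to\infty$. The $Y_v$ depend on disjoint sets of edges, so they are independent, and whp one of them is positive.
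\end{proof}

\section{Coding in networks of any density}\label{sec:main}

In a sparse network, nodes must recombine coded packets, and coefficient vectors soon become too long to transmit. We avoid transmitting them. Each node combines the payloads of only $O(\log n)$ in-neighbours, its \emph{parents}, although it uses all its in-neighbours for decoding. The whole code is then determined by one short \emph{record} per node. The headers run a second allcast, for the records. This one can afford to lose a constant factor, because the loss is absorbed by the header size.

Set $C=4000$, $K=\lceil2C\log n\rceil$ and $g=\lceil\log^2n\rceil$, and let $M$ be a large absolute constant. Regard packets as elements of $\gf_{2^\ell}$, and fix a subset $\Lambda$ of this field with $|\Lambda|=n^4$. Divide $V$ by label into $J=\lceil n/g\rceil$ \emph{groups} of size at most $g$.

\medskip\noindent{\bf Algorithm Parents}
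\begin{enumerate}
\item Every header contains the sender's label. In round 1, node $w$ sends the payload $y_w(1)=x_w$. It then picks a uniformly random set $P_w$ of $\min\{K,d_w\}$ in-neighbours as its parents.
\item Its payload in round $t\ge2$ is given by one of two rules.
\begin{itemize}
\item Algorithm P1: $y_w(t)=\sum_{s<t}\sum_{u\in P_w\cup\{w\}}c(u,s,w,t)\,y_u(s)$. The coefficients form a codebook, drawn in advance and known to all nodes.
\item Algorithm P2: $y_w(t)=\sum_{u\in P_w}c(u,w)\,y_u(t-1)$. The coefficients are drawn privately by $w$, once.
\end{itemize}
In both cases the coefficients are independent and uniform on $\Lambda$.
\item The record $r_w$ lists $P_w$ and, for P2, the coefficients of $w$. Records are padded to a common length of $O(\log^2n)$ bits. The header of $w$ in round 2 contains $r_w$.
\item An \emph{equation} for a group is a binary vector $a$ indexed by that group, together with the bitwise sum $\sum_u a_ur_u$. A node stores its own record, and the records and equations that it hears, as equations. In each round $t\ge3$, it puts $M$ independently generated equations in its header. To generate one, it picks a group uniformly, and then a uniform element of the $\gf_2$-span of the equations it holds for that group.
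\end{enumerate}

Headers have $O(\log^2n)$ bits, including the group indices. A node that knows the records can compute the coefficient vector of each payload that it has received, and can then attempt to decode by Gaussian elimination. All of this takes polynomial time.

\begin{theorem}\label{thm:main}
There is an absolute constant $M$ such that the following hold under A1--A3. For every sequence $p=p(n)\in[0,1]$,
\[
\lim_{n\to\infty}\prob\bigl(G\text{ is strongly connected and }\Tall(\mathrm{P1})\ne T^*\bigr)=0 .
\]
If $np\ge C\log n$, then also $\lim_{n\to\infty}\prob\bigl(\Tall(\mathrm{P2})=T^*\bigr)=1$.
\end{theorem}

By Proposition~\ref{prop:lower}, whp no algorithm can then save even one round, however much it knows about the graph. We prove separately that the payloads determine the packets by round $T^*$, and that the records arrive by then. It is convenient to distinguish three regimes:
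\begin{itemize}
\item \emph{sparse}: $\log n-\log\log n\le d<C\log n$;
\item \emph{intermediate}: $d\ge C\log n$ and $p<p_0:=10^{-3}$;
\item \emph{dense}: $p\ge p_0$.
\end{itemize}

The first two lemmas will be reused in Section~\ref{sec:general}, so we allow the communication graph $G_t$ to depend on the round. Fix $T\le n$ and subgraphs $H_t\subseteq G_t$. The \emph{time-expanded graph} has vertices $(w,t)$, for $w\in V$ and $1\le t\le T$. It has an arc from $(u,s)$ to $(w,t)$ if $s<t$ and either $u=w$ or $(u,w)\in H_s$. In the \emph{random code} on this graph, each arc has an independent uniform coefficient from $\Lambda$. The vertex $(w,1)$ carries $x_w$, and every later vertex carries the weighted sum of the values at the tails of its incoming arcs. Algorithm P1 is the case $H_t=H$, where $H=\{(u,w):u\in P_w\}$ is the \emph{parent graph}.

For a receiver $v$, call $(u,1)$ a \emph{source} if $u\ne v$, and call $(w,t)$ a \emph{sink} if $(w,v)\in G_t$. A \emph{linkage} for $v$ is a family of $n-1$ vertex-disjoint paths from sources to sinks; a path may be a single vertex. In the static case, a \emph{$T$-spider} for $v$ is a partition of $V\setminus\{v\}$ into directed paths of $H$, each having at most $T$ nodes and ending at an in-neighbour of $v$ in $G$. The next lemma is the usual algebraic argument; compare~\cite{ho,sh09}.

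\begin{lemma}\label{lem:rank}
If $v$ has a linkage then, with probability at least $1-n^{-2}$ under the random code, $x_v$ and the values at the sinks determine all the packets. If $v$ has a $T$-spider, this conclusion holds for both P1 and P2.
\end{lemma}

\begin{proof}
Form the square matrix of the coefficients of $x_u$, $u\ne v$, in the values at the ends of the $n-1$ paths. Its determinant is a polynomial of degree less than $n^2$ in the random coefficients. If we set these to 1 on the paths and to 0 elsewhere, then the path from $(u,1)$ ends with the value $x_u$. So the polynomial is non-zero. By the Schwartz--Zippel lemma, it vanishes with probability at most $n^2/|\Lambda|$.

Given a spider and a node $u\ne v$, let $u=u_1,\ldots,u_j$ be the final segment of the path containing $u$. The paths $(u_1,1),\ldots,(u_j,j)$ form a linkage, which settles P1. For P2, set $c(u,w)=1$ on the edges of the spider and 0 elsewhere. Then $y_{u_j}(j)=x_u$, and the same argument applies.
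\end{proof}

Let $\bout_t$ denote the out-boundary in $G_t$.

\begin{lemma}\label{lem:cut}
Suppose that $H_t=G_t$ for all $t$, and that $v$ has no linkage. Then there are non-empty sets $X_1,\ldots,X_T\subseteq V$ such that
\[
v\notin X_t\cup\bout_tX_t\quad\text{for all }t,\qquad\sum_{t=1}^T|\bout_tX_t|\le n-2 .
\]
If every $G_t$ is the same strongly connected graph, of diameter $\Delta$, then in addition $|X_t|\ge T-\Delta$ for all $t$.
\end{lemma}

\begin{proof}
By Menger's theorem, some set $Q$ of at most $n-2$ vertices meets every path from a source to a sink. Let $Q_t=\{w:(w,t)\in Q\}$. Let $X_t$ be the set of $w$ for which $(w,t)$ can be reached from a source by a path disjoint from $Q$. With $S_t=\bigcup_{s\le t}(X_s\cup\bout_sX_s)$, we have
\[
X_1=(V\setminus\{v\})\setminus Q_1,\qquad X_{t+1}=S_t\setminus Q_{t+1}.
\]
No sink is reached, so $G_t$ has no edge from $X_t$ to $v$. By induction, $v\notin S_t$ for all $t$.

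Write $q_t=|Q_t|$ and $b_t=|\bout_tX_t|$. Then $|X_1|\ge n-1-q_1$ and $|X_{t+1}|\ge|X_t|+b_t-q_{t+1}$. Since $\sum_tq_t\le n-2$, it follows that
\begin{equation}\label{eq:cut}
|X_t|\ge1+\sum_{s<t}b_s+\sum_{s>t}q_s .
\end{equation}
So $X_t$ is non-empty. Also $n-1\ge|X_T|+b_T\ge1+\sum_{s\le T}b_s$, which proves the first claim.

In the static case, strong connectivity gives $b_s\ge1$ for every $s$. The distance from $S_s$ to $v$ lies in $[1,\Delta]$ and does not increase with $s$. It decreases whenever $s\ge2$ and $q_s=0$, because then $X_s=S_{s-1}$. There are thus fewer than $\Delta$ such $s$, and~\eqref{eq:cut} gives $|X_t|\ge1+(t-1)+(T-t-\Delta)$.
\end{proof}

In the sparse regime we shall have $H=G$, and Lemma~\ref{lem:cut} will apply. In the other regimes we find spiders, using the spread lemma in the following form~\cite[Theorem 3 and Lemma 10]{bell}.

\begin{lemma}\label{lem:spread}
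Let $k\ge2$ and $\rho,\epsilon\in(0,1)$. Let $\mathcal F$ be a non-empty family of $k$-element subsets of a finite set $\Omega$. Suppose that, for every $R\subseteq\Omega$, a uniformly random member of $\mathcal F$ contains $R$ with probability at most $\rho^{|R|}$. If each element of $\Omega$ is kept independently with probability at least $48\rho\log_2(k/\epsilon)$, then the kept set contains a member of $\mathcal F$ with probability at least $1-\epsilon$.
\end{lemma}

\begin{lemma}\label{lem:spider}
If $d\ge C\log n$, then whp every node has a $T^*$-spider.
\end{lemma}

\begin{proof}
Give the ordered pairs independent marks $\xi_{uw}$, uniform on $[0,1]$. Let $G$ consist of the pairs with mark at most $p$, and let each node take as parents the in-neighbours with the smallest marks. This produces the correct law of $(G,H)$. Let $H'\subseteq G$ consist of the pairs with mark at most $C\log n/n$. By Lemma~\ref{lem:chernoff}, whp all in-degrees of $H'$ are at most $K$, and then $H'\subseteq H$.

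Fix $v$ and an integer $T\in[2,n-1]$. Put $a=\lceil(n-1)/T\rceil\le n/2$ and $N=n-1-a$. Condition on the marks of the pairs entering $v$. If $d_v\ge a$, choose a set $A$ of $a$ in-neighbours of $v$. Lay out $a$ paths, each with between 1 and $T$ positions and with $n-1$ positions in all, and place the nodes of $A$ at their ends. Let $\mathcal F$ consist of the edge sets obtained by filling the other positions with the other $N$ nodes of $V\setminus\{v\}$. Distinct fillings give distinct edge sets, each of size $N$.

Let $R$ be a set of $j\ge1$ edges lying in some member of $\mathcal F$. Its components are paths. Suppose that $c$ of them avoid $A$, so that $c\le N/2$; the others end in $A$. Then $R$ touches $j+c$ nodes outside $A$. In a filling that contains $R$, the positions of all these nodes are determined by the positions of the first nodes of the $c$ paths. Writing $(N)_i$ for the falling factorial, a random filling therefore contains $R$ with probability at most
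\[
\frac{(N)_c}{(N)_{j+c}}=\frac1{(N-c)_j}\le\Bigl(\frac e{N-c}\Bigr)^j\le\Bigl(\frac{2e}N\Bigr)^j\le\Bigl(\frac{11}n\Bigr)^j .
\]
The first inequality uses $(i)_j\ge(i!)^{j/i}\ge(i/e)^j$.

The conditioning does not affect pairs within $V\setminus\{v\}$, and $48\cdot11\log_2(n^4)\le C\log n$. By Lemma~\ref{lem:spread}, $H'$ contains a member of $\mathcal F$ with probability at least $1-n^{-3}$. A union bound shows that whp $v$ has a $T$-spider for all pairs $(v,T)$ with $2\le T\le n-1$ and $d_v\ge\lceil(n-1)/T\rceil$. Whp $\delta\ge1$, so that $T^*\le n-1$ and $\lceil(n-1)/T^*\rceil\le\delta$. This proves the claim when $T^*\ge2$. When $T^*=1$, the graph is complete and single nodes serve as the paths.
\end{proof}

We next collect the expansion properties that we need.

\begin{lemma}\label{lem:sparse}
In the sparse regime, whp all in-degrees are at most $K$, and either $G$ is not strongly connected or the following hold.
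\begin{enumerate}
\item[(a)] If $|X|\le2n/3$, then $|\bout X|\ge|X|/100$ and $|\bin X|\ge|X|/100$.
\item[(b)] If $1\le|X|\le2n/3$, then $|\bin X|\ge\delta$.
\item[(c)] The diameter of $G$ is $O(\log n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The degree bound follows from Lemma~\ref{lem:chernoff}. Next, whp
\begin{equation}\label{eq:local}
\text{every set of $k$ nodes, $1\le k\le2n^{1/10}$, spans fewer than $4k/3$ edges,}
\end{equation}
since the expected number of exceptions of size $k$ is at most $n^k(k^2p)^{4k/3}\le n^{-k/15+o(k)}$.

Call a node \emph{thin} if its out-degree is at most 9, and let $\tau=\prob(Bin(n-2,p)\le9)\le n^{-1+o(1)}$. The expected number of pairs of thin nodes that are joined by an edge or share an out-neighbour is at most $(n^2p+n^3p^2)\tau^2=o(1)$. So whp there is no such pair.

(a) By symmetry it suffices to treat $Z=\bout X$. Let $|X|=k$, and suppose that $|Z|<k/100$. First let $k\le n^{1/10}$, and let $i$ be the number of nodes in $X$ that are not thin. Applying~\eqref{eq:local} to $X\cup Z$ gives $10i<\frac43(1.01k)$, so $i<0.14k$. If $G$ is strongly connected, each thin node of $X$ has an out-neighbour. These out-neighbours are distinct, are not thin, and lie in $X\cup Z$. Hence $k-i\le i+|Z|$, a contradiction.

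For $n^{1/10}\le k\le2n/3$, enlarge $Z$ to a set of size $\lfloor k/100\rfloor$ disjoint from $X$. The probability that such sets exist is at most
\[
\Bigl[\frac{en}k\,n^{1/100}\exp\bigl(-d(1-1.01k/n)\bigr)\Bigr]^k .
\]
The bracket is at most $n^{0.9+0.01-0.98+o(1)}$ if $k\le n/100$, and at most $n^{0.01-0.32+o(1)}$ otherwise. So the sum over $k$ tends to zero.

(b) The claim is clear if $k=|X|=1$, and follows from (a) if $\delta=1$ or $k\ge100\delta$. Otherwise $k,\delta\ge2$. If $|\bin X|<\delta$, then $X\cup\bin X$ has at most $k+\delta-1=O(\log n)$ nodes and spans at least $k\delta$ edges. But $(3k-4)(3\delta-4)\ge4$ rearranges to $k\delta\ge\frac43(k+\delta-1)$, contradicting~\eqref{eq:local}.

(c) By (a), the out-ball around any node and the in-ball around any other each exceed $2n/3$ nodes at radius $O(\log n)$, and so they intersect.
\end{proof}

\begin{lemma}\label{lem:expand}
If $d\ge C\log n$, then whp $|\Nout(X)|$ and $|\Nin(X)|$ are at least $\min\{d|X|/3,\,2n/3\}$ for every $X\subseteq V$.
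\end{lemma}

\begin{proof}
By monotonicity we may assume that $1\le k=|X|\le\lceil2/p\rceil$, so that $k=o(n)$ and $kd\le3n$. Each boundary of $X$ has a binomial size, with mean at least $(n-k)(1-e^{-kp})\ge0.4\min\{kd,2n\}$. By Lemma~\ref{lem:chernoff} with $\epsilon=1/6$, this size is below $\frac13\min\{kd,2n\}$ with probability at most $e^{-kd/270}\le n^{-2k}$. There are at most $n^k$ sets of size $k$.
\end{proof}

We can now show that the headers do their job in time.

\begin{lemma}\label{lem:records}
Let $M$ be a sufficiently large absolute constant. In each of the three regimes, whp either $G$ is not strongly connected or every node knows every record after round $\max\{3,T^*\}$.
\end{lemma}

\begin{proof}
Let $z$ be a non-zero binary vector indexed by one of the groups. Following~\cite{haeupler}, say that a node \emph{detects} $z$ if it holds an equation for that group whose vector $a$ has $\langle a,z\rangle=1$. A node that detects every $z$ holds a system of full rank for each group, and so knows all the records. There are at most $n^22^g$ pairs $(v,z)$. We fix $G$, $v$ and $z$, and bound the probability that $v$ fails to detect $z$.

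Call a node that detects $z$ \emph{active} in a round $t\ge3$ if it sends an equation for the group of $z$ with $\langle a,z\rangle=1$. All its out-neighbours then detect $z$. Whatever the past, this has probability
\[
\sigma=1-\Bigl(1-\frac1{2J}\Bigr)^M\ge1-e^{-Mg/(4n)},
\]
independently across nodes. Declare each node that does not yet detect $z$ active by an independent coin with the same bias. The activity indicators are then i.i.d.\ over all nodes and rounds. Let $F_0$ consist of the support of $z$ and all its out-neighbours. Every node of $F_0$ detects $z$ after round 2.

\emph{Dense regime.} By Lemma~\ref{lem:chernoff}, whp there are at least $np_0^2/2$ two-hop paths from each node to each other node. Then either $v\in F_0$, or $v$ has that many in-neighbours in $F_0$. It fails to detect $z$ after round 3 with probability at most $e^{-Mgp_0^2/8}\le e^{-2g}$, and the union bound applies.

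\emph{Set-up for the other regimes.} We take $G$ to be strongly connected. In the intermediate regime, we assume that it satisfies the conclusion of Lemma~\ref{lem:expand} and that $\delta\le2(n-1)p$, and put
\[
D=\lceil\log_2(2/p)\rceil,\qquad\theta=2.
\]
In the sparse regime, we assume that it satisfies the conclusions of Lemma~\ref{lem:sparse}, and put
\[
D=\lceil203\log n\rceil,\qquad\theta=1+1/202.
\]
In both cases $D=O(\log n)$ and $T^*\ge20D$. So rounds $3,\ldots,T^*$ contain $5D$ consecutive \emph{blocks}, each of $\lfloor(T^*-2)/(5D)\rfloor\ge n/(10D\delta)$ rounds. A node is \emph{on} in a block if it is active in at least one of its rounds, and \emph{off} otherwise. These states are independent, and a node is off with probability at most $e^{-\gamma}$, where
\[
\gamma=\frac{Mg}{40D\delta}.
\]

Let $O_i$ be the set of nodes that are on in block $i$. We grow one set forwards in time from $F_0$, and another backwards in time from $B_0=\Nin(v)$. For $1\le i\le2D$, define
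\[
F_i=F_{i-1}\cup\Nout(F_{i-1}\cap O_i),\qquad B_i=B_{i-1}\cup\Nin(B_{i-1}\cap O_{5D+1-i}).
\]
Two facts follow by induction on $i$. Every node of $F_i$ detects $z$ after block $i$. And if a node of $B_i$ detects $z$ at the start of some block $j\le5D-i$ and is on in that block, then $v$ detects $z$ after block $5D$. Hence $v$ detects $z$ if some node of $F_{2D}\cap B_{2D}$ is on in one of the blocks $2D+1,\ldots,3D$.

These middle blocks are independent of both sets. If both sets have at least $2n/3$ nodes, then the conditional probability of failure is at most $e^{-\gamma Dn/3}\le e^{-Mg/120}\le e^{-2g}$. Thus
\begin{equation}\label{eq:fail}
\prob(v\text{ fails to detect }z)\le e^{-2g}+\prob(|F_{2D}|<2n/3)+\prob(|B_{2D}|<2n/3).
\end{equation}

Call a step of either process \emph{bad} if it takes a set of size $f$ to a set of size less than $\min\{\theta f,2n/3\}$. The initial sets have at least $d/3$ nodes in the intermediate regime, and are non-empty in the sparse regime. By the choice of $D$, any $D$ steps that are not bad bring the size to at least $2n/3$. So if each step of a process is bad with conditional probability at most $\eta$, then its term in~\eqref{eq:fail} is at most $\binom{2D}D\eta^D\le4^D\eta^D$.

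\emph{Intermediate regime.} Let $s=48g/(Dd)$. Then $sd\ge12$. Also $s\le1/2$: this is clear if $d\ge\sqrt n$, and otherwise $g/D\le2\log n$, so that $s\le96/C$. For large $M$ we have $\gamma\ge2s$, so each node is on with probability at least $1-e^{-2s}\ge s$. By Lemma~\ref{lem:chernoff}, a set of size $f\ge d/3$ has at least $sf/2$ nodes on, except with probability $e^{-sd/24}=e^{-2g/D}$. By Lemma~\ref{lem:expand}, these nodes have at least $\min\{sdf/6,2n/3\}\ge\min\{2f,2n/3\}$ neighbours in either direction. So we may take $\eta=e^{-2g/D}$, and~\eqref{eq:fail} is at most $3\cdot4^De^{-2g}$. As $D=o(g)$, the sum over all $(v,z)$ tends to zero.

\emph{Sparse regime.} Here $\delta\le K$, so $\gamma\ge1000$ for large $M$. Let $|X|\le2n/3$, and let $Q$ be a vertex cover of the bipartite graph of edges leaving $X$. Then $\bout(X\setminus Q)\subseteq Q$, so Lemma~\ref{lem:sparse}(a) gives $|Q|\ge|X|/101$. By K\"onig's theorem, there is a matching of $j\ge|X|/101$ edges leaving $X$. The same holds for edges entering $X$. A step from $X$ can be bad only if at least half of the $j$ matched nodes of $X$ are off. This has probability at most $2^je^{-\gamma j/2}\le e^{-\gamma|X|/404}$.

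Since $|B_0|\ge\delta$, the backward term in~\eqref{eq:fail} is at most $4^De^{-\gamma D\delta/404}\le4^De^{-2g}$ for large $M$. As before, this term and the term $e^{-2g}$ sum to $o(1)$ over all $(v,z)$. If $z$ has weight $k$, then $|F_0|\ge k$, and the forward term is at most $4^De^{-\gamma Dk/404}\le e^{-Dk}\le n^{-203k}$. At most $n^{k+1}$ pairs $(v,z)$ have $z$ of weight $k$, so these terms also sum to $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:lower}, only the upper bound on $\Tall$ is needed. Passing to subsequences, we may assume that either $d<\log n-\log\log n$ for all $n$, or $p$ stays in one of the three regimes. In the former case $n(1-p)^{n-1}\to\infty$. In-degrees are independent, so whp one of them is zero, and there is nothing to prove.

If $d\ge C\log n$, then $G$ is strongly connected whp, by Lemma~\ref{lem:expand}, and whp every node has a $T^*$-spider, by Lemma~\ref{lem:spider}.

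In the sparse regime, let $G$ be strongly connected and satisfy the conclusions of Lemma~\ref{lem:sparse}. Then $H=G$. We claim that every node $v$ has a linkage with $T=T^*$. If not, take the sets $X_t$ of Lemma~\ref{lem:cut}. They satisfy
\[
|X_t|\ge(n-1)/K-O(\log n)\ge100\delta .
\]
If $|X_t|\le2n/3$, then $|\bout X_t|\ge\delta$ by Lemma~\ref{lem:sparse}(a). Otherwise, the set $Y=V\setminus(X_t\cup\bout X_t)$ contains $v$, has fewer than $n/3$ nodes, and satisfies $\bin Y\subseteq\bout X_t$. Lemma~\ref{lem:sparse}(b) then gives $|\bout X_t|\ge\delta$ again. Thus $\sum_t|\bout X_t|\ge T^*\delta\ge n-1$, contradicting Lemma~\ref{lem:cut}.

Now condition on $G$ and $H$, and apply Lemma~\ref{lem:rank} to every node. With probability at least $1-1/n$, each node's own packet and the payloads it has received by round $T^*$ form a linear system of full rank. This holds for P1 in all three regimes, and for P2 when $d\ge C\log n$. It remains to check that each node knows the matrix of its system. If $T^*\ge3$, this holds whp by Lemma~\ref{lem:records}. If $T^*=2$, a node needs only the records of its in-neighbours, which arrive in round 2. If $T^*=1$, it needs no records.
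\end{proof}

\section{Arbitrary and time-varying networks}\label{sec:general}

If long headers are acceptable, Lemma~\ref{lem:cut} applies well beyond random graphs. By \emph{full coding} we mean the random code with $H_t=G_t$, in which coefficients are drawn privately and each header holds the whole coefficient vector of its payload~\cite{ho}. The vertex connectivity $\kappa(G)$ is the minimum of $|\bout X|$ over non-empty sets $X$ with $X\cup\bout X\ne V$. It is defined to be $n-1$ if $G$ is complete.

\begin{theorem}\label{thm:general}
Assume A3, and let $G_1,G_2,\ldots$ be any strongly connected graphs on $V$, chosen independently of the coefficients. With probability at least $1-1/n$, full coding completes allcast by the first round $T$ for which $\sum_{t\le T}\kappa(G_t)\ge n-1$.
\end{theorem}

\begin{proof}
We have $T\le n-1$. Sets as in Lemma~\ref{lem:cut} would satisfy $\sum_t|\bout_tX_t|\ge\sum_t\kappa(G_t)\ge n-1$, so they cannot exist. Every node therefore has a linkage, and Lemma~\ref{lem:rank} applies.
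\end{proof}

In particular, under A3 the optimal allcast time is exactly $T^*$ on every static network with $\kappa=\delta\ge1$. It is conjectured in~\cite{ggp} that changes in the graph do not slow down the algorithms studied there. For full coding, we obtain a statement of this kind.

\begin{cor}
Assume A3 and let $p\in(0,1)$ be constant. Suppose that each $G_t$ has law $G(n,p)$, with an arbitrary joint law independent of the coefficients. Then full coding completes allcast within $\lfloor1/p\rfloor+1$ rounds whp.
\end{cor}

\begin{proof}
Whp, in each of the first $\lfloor1/p\rfloor+1$ graphs, all in- and out-degrees exceed $np-n^{2/3}$. Since $4^n(1-p)^{n^{4/3}}\to0$, whp each also has an edge from any set of at least $n^{2/3}$ nodes to any disjoint set of at least that size. For every $X$, one of $X$ and $V\setminus(X\cup\bout_tX)$ then has fewer than $n^{2/3}$ nodes. If both are non-empty, the degree bound for a node in that set gives $|\bout_tX|\ge np-2n^{2/3}$. Theorem~\ref{thm:general} now applies, as $(\lfloor1/p\rfloor+1)p>1$.
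\end{proof}

\section{Conclusion}\label{sec:concl}

On a strongly connected random broadcast network, the optimal latency of allcast is whp determined by the minimum in-degree alone. Under A3, and given a shared codebook, it is attained at every density by a distributed algorithm with headers of $O(\log^2n)$ bits. At constant density, the simpler algorithm RLNC(4) attains it without these assumptions.

The results for random graphs are asymptotic, and our constants $C$ and $M$ are far too large for practical use. We do not know whether the codebook can be removed for $np<C\log n$, whether headers of $O(\log n)$ bits suffice, or whether Theorem~\ref{thm:general} holds with short headers when the topology is unknown.

\end{document}
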